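# Quantifying Knowledge Distillation When the Source and Target Samples Are Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing risk formulas for cross-domain knowledge distillation take the teacher's sample to be independent of the student's. We remove this assumption. Source and target observations may be grouped into independent units of bounded size, with an arbitrary joint law inside each unit. Under moment conditions alone, we give a deterministic equivalent for the risk of the ridge student. Its error is $O(N^{-1/2})$ for $N$ units, and this rate is optimal. The result allows misspecified labels and several teachers or rounds. With a loss of $N^\epsilon$, it also allows a different feature map for each model. For linearly correlated domains the equivalent has a closed form. This form shows that dependence can reverse the sign of the best imitation parameter, and can make a teacher trained on an orthogonal task useful.

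## 1. Introduction

Knowledge distillation (KD) (Hinton et al., 2015) lets a student with few labels borrow from a teacher trained on other data. The two data sets are often linked. A patient may be scanned in two hospitals, a target text may translate a source text, or a fine-tuning set may overlap the pre-training set. The teacher is then queried at inputs that carry information about its own training errors.

Let $(X_1,y_1)$ and $(X_2,y_2)$ be the source and target samples, with $X_i\in\mathbb R^{M\times N_i}$. The teacher $\beta_{\mathsf t}$ is the ridge estimator on the source sample, with penalty $\lambda_1$. The student, with imitation parameter $\xi\in\mathbb R$, is

$$\beta_{\mathsf s}=(X_2X_2^\top+N_2\lambda_2I)^{-1}X_2\big(\xi X_2^\top\beta_{\mathsf t}+(1-\xi)y_2\big).\tag{1}$$

Li et al. (2026, Theorem 3.1) determined the excess risk of (1) under covariate and model shift, up to an $o_{a.s.}(1)$ error. Their proof averages over one sample while holding the other fixed, so it needs independence. They also treat two perturbative cases: $X_1=\alpha X_2+\widetilde X_1$ with $\alpha\to0$, and $\|X_1-X_2\|=o(\sqrt M)$. Dang et al. (2026a) treat identical samples. To our knowledge, no formula was available between these extremes.

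We write the whole pipeline as one block triangular linear system, and remove one unit from all of its stages at once. Our contributions are the following.

- **Risk under arbitrary coupling.** Theorem 3.1 places no condition on the joint law of linked source and target observations. It also drops independent coordinates, identical distributions and linear labels.
- **Optimal rate.** For (1), the error improves from $o_{a.s.}(1)$ to $O(N^{-1/2})$ in every $L^p$. In general no deterministic approximation does better (Proposition 3.5).
- **Closed form and new effects.** Theorem 3.3 gives the risk for any overlap, cross-covariance and noise correlation, without commutativity assumptions. Corollary 3.6 shows how dependence changes the choice of $\xi$.
- **Nonlinear and multi-source models.** The main theorem covers the networks that Li et al. study numerically and the multi-teacher model that they outline (Section 4).

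### 1.1. Related Works

**Independent samples.** Ildiz et al. (2025) and Moniri & Hassani (2025) analyze students trained only on teacher labels. Dang et al. (2026b) mix teacher and student predictions. Wu et al. (2026) and Shabanzadeh et al. (2026) prove non-asymptotic equivalents for two-stage ridge procedures under concentration of quadratic forms. In all these equivalents the stages use independent samples. The last two papers reach small penalties that we do not cover.

**Shared samples.** Dang et al. (2026a) obtain the limiting risk of ridge self-distillation, in probability and under fewer moments than we assume. Saglietti & Zdeborová (2022) study distillation on shared inputs by the replica method. Products of two correlated resolvents arise for eigenvector overlaps (Bun et al., 2018; Riabov et al., 2025) and for ridge ensembles (Du et al., 2023). The risk of (1) involves a product of four.

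**Techniques.** We build on leave-one-out analysis (El Karoui, 2018), block linearization (as in Dang et al., 2026a), and contraction arguments for resolvent equations (Louart, 2021). Keeping a random leverage inside the fixed-point equation is familiar for a single sample (El Karoui, 2009; see also Yaakoubi et al., 2026). The new ingredient is a non-symmetric, triangular version of that equation. Its stability follows from the marginal law of each stage, however the stages are coupled.

### 1.2. Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius and nuclear norms are $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_*$, and $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Constants $c,C>0$ depend only on the constants in the assumptions and on the exponents $p,\epsilon$. We write $a\sim b$ if $c\le a/b\le C$.

## 2. Preliminaries

### 2.1. Problem setup

There are $K$ learners, trained in order, and the last is the student. The data come in $N$ units.

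Unit $j$ gives learner $k$ features $X_{jk}\in\mathbb R^{M_k\times d}$ and labels $y_{jk}\in\mathbb R^d$. For $l<k$, it also gives $X_{jkl}\in\mathbb R^{M_l\times d}$, the features on which teacher $l$ is queried for these $d$ observations. An absent observation has zero features and a zero label.

Given real weights with $\sum_{l\le k}\xi_{kl}=1$, learner $k$ outputs

$$\theta_k=\arg\min_{t}\ \frac1{N_k}\sum_{j=1}^N\Big[\xi_{kk}\|y_{jk}-X_{jk}^\top t\|^2+\sum_{l<k}\xi_{kl}\|X_{jkl}^\top\theta_l-X_{jk}^\top t\|^2\Big]+\lambda_k\|t\|^2 .$$

We speak of **common features** if $X_{jkl}=X_{jk}$ for all $j,k,l$. Estimator (1) is the case $K=2$ with common features. For an independent test pair $(x,y)$, put

$$\mathbf R(t)=\mathbb E(y-x^\top t)^2,\qquad \Sigma=\mathbb Exx^\top .$$

**Assumption 2.1.**

(a) The $N$ units are independent.

(b) $K$, $d$ and $|\xi_{kl}|$ are bounded, $\lambda_k\sim1$, and $N_k\sim N$.

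(c) Let $H_k=\lambda_kI+N_k^{-1}\sum_j\mathbb EX_{jk}X_{jk}^\top$. For all $p$ and $v$, each column $w$ of $X_{jk}$ or of $X_{jmk}$, $m>k$, satisfies

$$\|v^\top w\|_{L^p}\le C_p\|H_k^{1/2}v\|,\qquad \|w\|_{L^p}\le C_p\sqrt N .$$

Moreover $\|y_{jk}\|_{L^p}\le C_p$, $\mathbb Ey^2\le C$ and $\Sigma\preceq CH_K$.

Condition (c) concerns one vector at a time, so it does not restrict the dependence within a unit. Its feature bounds hold whenever $M_k\le CN$ and $\|v^\top w\|_{L^p}\le C_p\|v\|$. Hence the source and target laws of Li et al. satisfy Assumption 2.1 under *every* coupling of paired observations. Unbounded covariance eigenvalues are also allowed.

### 2.2. Random matrix theory

Stack $\theta=(\theta_k)_k$ and $\mathbf y_j=(\xi_{kk}y_{jk})_k$. Put $\Lambda=\operatorname{diag}(\lambda_kI)$ and $U_j=\operatorname{diag}(X_{jk}/N_k)$. Let $V_j^\top$ be block lower triangular, with $(k,k)$ block $X_{jk}^\top$ and $(k,l)$ block $-\xi_{kl}X_{jkl}^\top$. The normal equations of all learners become

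$$\Lambda\theta=\sum_jU_j(\mathbf y_j-V_j^\top\theta).\tag{2}$$

Call $P$ *admissible* if it is block lower triangular with symmetric diagonal blocks $0\prec P_k\preceq\Lambda_k^{-1}$. For such $P$ define

$$G_j(P)=(I+V_j^\top PU_j)^{-1},\qquad J_j(P)=U_jG_j(P)V_j^\top,\qquad F(P)=\Lambda+\sum_j\mathbb EJ_j(P).$$

The inverse exists because the matrix is block triangular with diagonal blocks $\succeq I$. The off-diagonal blocks of $G_j$ describe how a teacher's residual on unit $j$ passes to later learners on that unit.

**Lemma 2.2.** *Under Assumption 2.1, exactly one admissible $\Pi$ satisfies $\Pi F(\Pi)=I$. Put $G_j=G_j(\Pi)$ and*

$$W_j=\Pi U_jG_j,\qquad \bar\theta=\sum_j\mathbb E[W_j\mathbf y_j],\qquad r_j=\mathbf y_j-V_j^\top\bar\theta .$$

*Then exactly one matrix $\Omega$ satisfies*

$$\Omega=\sum_j\mathbb E\big[W_j(r_jr_j^\top+V_j^\top\Omega V_j)W_j^\top\big].\tag{3}$$

Every expectation here is over a single unit.

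## 3. Theoretical Analysis

Section 3.1 treats general units, Section 3.2 solves the equations for two linearly correlated domains, and Section 3.3 studies the choice of $\xi$. Proofs are in the appendix.

### 3.1. Arbitrary dependence within units

**Theorem 3.1.** *Under Assumption 2.1, for all $p\ge1$ and $\epsilon>0$,*

$$\big\|\mathbf R(\theta_K)-\mathbf R(\bar\theta_K)-\operatorname{Tr}(\Sigma\,\Omega_{KK})\big\|_{L^p}\le CN^{-1/2+\epsilon}.$$

*With common features, and in particular for estimator (1), the bound holds with $\epsilon=0$. The constant does not depend on the dimensions $M_k$.*

By Markov's inequality and the Borel–Cantelli lemma, the error is also $o_{a.s.}(N^{-1/2+\epsilon})$ for every $\epsilon>0$.

### 3.2. Linearly correlated domains

**Assumption 3.2.** Let $M\sim N_1\sim N_2$ and $\lambda_1,\lambda_2\sim1$.

(a) Domain $i$ has $N_i$ observations $y^{(i)}=\beta_i^\top x^{(i)}+\varepsilon^{(i)}$, with $\mathbb Ex^{(i)}x^{(i)\top}=\Sigma_i$ and $\|\beta_i\|,\|\Sigma_i\|\le C$. The noises are independent of the covariates and have mean zero, variance $\sigma^2$ and bounded moments of every order.

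(b) The units are independent. Each holds a source observation, a target observation, or one of each. In the last case,

$$\mathbb Ex_j^{(2)}x_j^{(1)\top}=s_j\Sigma_{21},\qquad \mathbb E\varepsilon_j^{(1)}\varepsilon_j^{(2)}=s_j\sigma_{12},\qquad s_j\in[0,1].$$

Here $\Sigma_{21}=\Sigma_{12}^\top=\Sigma_2^{1/2}\Xi\Sigma_1^{1/2}$ with $\|\Xi\|\le1$, and $|\sigma_{12}|\le\sigma^2$. Set $s_j=0$ for unpaired units.

(c) For covariates $x,x'$ of one unit, possibly equal, and deterministic $v,A$,

$$\|v^\top x\|_{L^p}\le C_p\|v\|,\qquad \|x^\top Ax'-\mathbb Ex^\top Ax'\|_{L^p}\le C_p\sqrt N\|A\|.$$

Condition (c) holds if $x^{(i)}=A_iz$, where $\|A_i\|\le C$ and $z$ has independent standardized entries with bounded moments (Bai & Silverstein, 2010, Lemma B.26). This includes $X_1=\alpha X_2+\widetilde X_1$ for any fixed $\alpha$.

The *effective overlap* is $n=\sum_js_j^2$. Let $\Pi_i=(\lambda_iI+g_i\Sigma_i)^{-1}$, where $g_i\in(0,1]$ is the unique solution of $g_i^{-1}=1+N_i^{-1}\operatorname{Tr}\Sigma_i\Pi_i$. Define

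$$\omega=\frac{ng_1g_2}{N_1N_2},\qquad u_0=\omega\operatorname{Tr}(\Pi_2\Sigma_{21}\Pi_1\Sigma_{12}),\qquad u_i=\frac{g_i^2}{N_i}\operatorname{Tr}\big[(\Sigma_i\Pi_i)^2\big]\quad(i=1,2),$$

$$\chi=\frac{\operatorname{Tr}(\Pi_2\Pi_1\Sigma_{12})}{1-u_0},\qquad \kappa=\omega\chi,\qquad h=\frac{\xi\lambda_2g_1g_2\chi}{N_1},\qquad D=\Pi_2(I+\kappa\Sigma_{21})\Pi_1,$$

$$\nu_1=\lambda_1\Pi_1\beta_1,\qquad b=\xi(\beta_1-\nu_1)+(1-\xi)\beta_2,\qquad \nu_2=\lambda_2\Pi_2(b-\xi\kappa\Sigma_{21}\nu_1).$$

For a matrix $B$, put

$$\Psi(B)=a_1\operatorname{Tr}(\Sigma_2B\Sigma_1B^\top)+2a_0\operatorname{Tr}(\Sigma_2B\Sigma_{12}\Pi_2)+a_2\operatorname{Tr}\big[(\Sigma_2\Pi_2)^2\big],$$

where

$$a_1=\frac{g_1^2\mu_1}{N_1},\qquad a_0=\omega\Big(\mu_0+\frac{h\mu_1}{g_2}\Big),\qquad a_2=\frac{g_2^2\mu_2}{N_2}+\frac{n(2g_2h\mu_0+h^2\mu_1)}{N_2^2},\tag{4}$$

$$\begin{aligned}\mu_1&=\sigma^2+\nu_1^\top\Sigma_1\nu_1+a_1\operatorname{Tr}\big[(\Sigma_1\Pi_1)^2\big],\\ \mu_0&=(1-\xi)\sigma_{12}+\nu_2^\top\Sigma_{21}\nu_1+\operatorname{Tr}\big[(a_0\Pi_2\Sigma_{21}-\xi\lambda_2a_1D\Sigma_1)\Pi_1\Sigma_{12}\big],\\ \mu_2&=(1-\xi)^2\sigma^2+\nu_2^\top\Sigma_2\nu_2+\Psi(-\xi\lambda_2D).\end{aligned}\tag{5}$$

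These are three scalar linear equations, solved in the order shown. The coefficients of the unknowns are $1-u_1$, $1-u_0$ and $1-u_2$, and all three are bounded away from zero.

**Theorem 3.3.** *Let $\mathbf{ER}(\xi)=\|\Sigma_2^{1/2}(\beta_{\mathsf s}-\beta_2)\|^2$ and*

$$\widehat{\mathbf{ER}}(\xi)=\|\Sigma_2^{1/2}(b-\nu_2-\beta_2)\|^2+\Psi\big(\xi(\Pi_1-\lambda_2D)\big).$$

*Under Assumption 3.2, for all $p\ge1$,*

$$\Big\|\sup_{\xi\in\mathbb R}\frac{|\mathbf{ER}(\xi)-\widehat{\mathbf{ER}}(\xi)|}{1+\xi^2}\Big\|_{L^p}\le CN^{-1/2}.$$

The case $n=0$ contains the setting of Li et al.'s Theorem 3.1. When comparing formulas, note that their display (7) leaves out the term $\xi^2(\beta_1-\beta_2)^\top\Sigma_2(\beta_1-\beta_2)$, which appears in their expansion (19).

For bounded $\xi$, dependence changes $\widehat{\mathbf{ER}}$ by $O(n\|\Sigma_{21}\|_*/N^2)$. Indeed, $\kappa$, $nh/N$ and the middle term of $\Psi$ are all of this order. So the independent formula remains valid whenever $n\|\Sigma_{21}\|_*=o(N^2)$.

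For Gaussian data, each source observation may depend on every target observation.

**Corollary 3.4.** *Suppose that all covariates and noises are jointly Gaussian, centered, and i.i.d. within each domain. Replace the unit structure in Assumption 3.2 by*

$$\mathbb Ex_j^{(2)}x_i^{(1)\top}=T_{ji}\Sigma_{21},\qquad \mathbb E\varepsilon_j^{(2)}\varepsilon_i^{(1)}=T_{ji}\sigma_{12},\qquad \|T\|\le1 .$$

*Then Theorem 3.3 holds with $n=\|T\|_{\mathsf F}^2$ and $N=\max(N_1,N_2)$.*

**Proposition 3.5.** *Under Assumption 3.2, let $\Sigma_2=I$ and fix $\sigma>0$ and $\xi\neq1$. Suppose the target noise is Gaussian and independent of everything else. Then, for large $N$,*

$$\inf_{r\in\mathbb R}\|\mathbf{ER}(\xi)-r\|_{L^2}\ge c(1-\xi)^2N^{-1/2}.$$

### 3.3. The effect of dependence on the imitation parameter

Let $\Sigma_1=\Sigma_2=I$ and $\Sigma_{21}=\rho I$. Put

$$\gamma=\frac M{N_2},\qquad p_i=\frac{g_i}{\lambda_i+g_i},\qquad q_i=1-p_i,\qquad t=\frac{nMp_1p_2}{N_1N_2},\qquad \zeta=\frac1{1-t\rho^2}.$$

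**Corollary 3.6.** *In this setting,*

$$\tfrac12\widehat{\mathbf{ER}}{}'(0)=\frac{p_2^2(\lambda_2\|\beta_2\|^2-\gamma\sigma^2)}{1-u_2}+\mathsf A\,\rho\sigma_{12}-\mathsf B\,\beta_1^\top\beta_2,\tag{6}$$

*where*

$$\mathsf A=t\zeta\Big(1-\frac{\zeta q_2g_2}{1-u_2}\Big),\qquad \mathsf B=\frac{\lambda_2p_2^2}{1-u_2}\Big(1-q_1\zeta+\frac{q_1q_2\zeta(\zeta-1)}{p_2}\Big).$$

*We have $\mathsf B>0$, and $\mathsf A>0$ whenever $n>0$.*

Hold all ratios and scalar parameters fixed, so that the limiting risk is a convex quadratic in $\xi$. Give the student the penalty that is optimal without a teacher, $\lambda_2=\gamma\sigma^2/\|\beta_2\|^2$. The first term of (6) then vanishes, with two consequences.

- If $\beta_1^\top\beta_2=0$, an independent teacher gives no gain. A dependent teacher gives a strict gain whenever $n\rho\sigma_{12}\ne0$. It helps by cancelling noise, as in seemingly unrelated regressions (Zellner, 1962).
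- If $0<\mathsf B\beta_1^\top\beta_2<\mathsf A\rho\sigma_{12}$, the independent formula recommends a positive $\xi$. In fact every positive $\xi$ raises the risk, and the best $\xi$ is negative.

*Remark 3.7.* Without Assumption 3.2(c), second moments do not determine the risk. Take standard Gaussian $x_j^{(2)}$, independent Gaussian noises, and $x_j^{(1)}=\pm x_j^{(2)}$ with independent fair signs. The domains are uncorrelated.

Flipping the sign of a source observation does not change the teacher, so the risk is that of $\rho=1$. For $\lambda_2\ge1$, the coefficient $\mathsf B$ then exceeds its value for independent domains by

$$\frac{\lambda_2p_2^2q_1(\zeta-1)}{1-u_2}\Big(\frac{\lambda_2\zeta}{g_2}-1\Big)>0 .$$

Theorem 3.1 covers such couplings because it keeps $G_j$ random.

## 4. Extension

### 4.1. Nonlinear case

Li et al. (2026, Section 5.1) simulate a teacher and a student with different networks $\phi_1,\phi_2$, training only the last layers. The inputs are $\mathcal N(0,4I)$ and $\mathcal N(0,I)$, and the labels are quadratic. Theorem 3.1 gives the risk of these models conditionally on the hidden weights. We require bounded depth, weight matrices of bounded spectral norm, and input dimension and widths $O(N)$.

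To check Assumption 2.1(c), first consider leaky ReLU networks. Gaussian concentration gives $\|v^\top\phi_k(x)\|_{L^p}\le|\mathbb Ev^\top\phi_k(x)|+C_p\|v\|$, and $\|\phi_k(x)\|\le C\|x\|$. For one cubic layer, hypercontractivity gives $\|v^\top\phi_k(x)\|_{L^p}\le C_p\|v^\top\phi_k(x)\|_{L^2}$, and each coordinate has bounded moments. In both cases positive homogeneity makes the teacher's query features equal in law to a constant multiple of its training features.

### 4.2. Multi-source data and privileged information

Several teachers correspond to $\xi_{kl}=0$ for $l<k<K$, and their samples may overlap in any pattern. Repeated distillation corresponds to a chain of nonzero weights $\xi_{k,k-1}$.

Distillation with privileged information (Lopez-Paz et al., 2015) is the case $K=2$ and $X_{j21}=X_{j1}$. The teacher is queried on its own training features, while the student sees another view $X_{j2}$ of the same examples. Theorem 3.1 applies to all three models.

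## 5. Conclusion

One triangular fixed-point equation determines the risk of ridge distillation, however the observations within a unit are coupled. Ignoring the coupling can lead to an imitation parameter of the wrong sign. Our bounds are additive, use moments of all orders, and keep the penalties away from zero. Ridgeless learners and non-Gaussian units of growing size are not covered.

## A. Proofs

### A.1. Basic Tools

Write $Z=O_*(a)$ if $\|Z\|_{L^p}\le CN^\epsilon a$ for all $p$ and all $\epsilon>0$. With common features, the notation means the same bound with $\epsilon=0$. All bounds are uniform in $j$ and in deterministic test vectors and matrices of norm at most one. They can be added and multiplied, by the Minkowski and Hölder inequalities.

**Whitening.** Replace each feature vector $w$ of learner $k$ by $H_k^{-1/2}w$. Replace $\theta_k$ by $H_k^{1/2}\theta_k$ and $\Lambda_k$ by $\lambda_kH_k^{-1}$, and multiply $\Pi$ and $\Omega$ on both sides by $\operatorname{diag}(H_k^{1/2})$. This preserves the risk and every equation of Section 2.2. We may therefore assume

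$$\Lambda_k+\frac1{N_k}\sum_j\mathbb EX_{jk}X_{jk}^\top=I,\qquad \|v^\top w\|_{L^p}\le C\|v\|,\qquad \|\Lambda_k^{-1/2}w\|_{L^p}\le C\sqrt N.\tag{7}$$

Also $cN^{-1}I\preceq\Lambda\preceq I$, because $\|H_k\|\le CN$. For deterministic unit $v$,

$$N\,U_j^\top v,\quad V_j^\top v,\quad N^{1/2}U_j,\quad N^{-1/2}V_j,\quad \mathbf y_j\qquad\text{are bounded in every }L^p.\tag{8}$$

By conditioning, the first two are $O_*(1)$ for any random $v=O_*(1)$ independent of unit $j$. For admissible $P$, forward substitution gives

$$\|G_j(P)\|\le C\big(1+\|P\|\|U_j\|\|V_j\|\big)^{K-1}.\tag{9}$$

**Concentration.** Let $Z$ be a scalar or vector function of the units, and let $Z_j$ not depend on unit $j$. Burkholder's inequality in Hilbert space (Burkholder, 1988), applied to the Doob martingale, gives

$$\|Z-\mathbb EZ\|_{L^p}\le C\Big(\sum_j\|Z-Z_j\|_{L^p}^2\Big)^{1/2},\qquad p\ge2.\tag{10}$$

Put $Q=(\Lambda+\sum_jU_jV_j^\top)^{-1}$, which is admissible. A subscript $-j$ means that unit $j$ is deleted. Define

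$$\mathcal T(A)=\sum_j\mathbb E[V_jW_j^\top AW_jV_j^\top],\qquad \Omega_0=\sum_j\mathbb E[W_jr_jr_j^\top W_j^\top].$$

Equation (3) is equivalent to

$$\operatorname{Tr}[(A-\mathcal T(A))\Omega]=\operatorname{Tr}(A\Omega_0)\quad\text{for all }A.\tag{11}$$

The next two lemmas are proved in Sections A.5 and A.6.

**Lemma A.1.** *In whitened coordinates:*

*(i) $\|\Pi\|\le C$.*

*(ii) If $P$ is admissible and $\eta=\|PF(P)-I\|\le c$, then $\|P-\Pi\|\le C(1+\|P\|)^C\eta$.*

*(iii) $\mathrm{Id}-\mathcal T$ is invertible, and $\|(\mathrm{Id}-\mathcal T)^{-1}A\|\le C\|A\|$.*

**Lemma A.2.** *$Q=O_*(1)$ and $Q_{-j}=O_*(1)$.*

### A.2. Proof of Theorem 3.1

By (8) and (10), $\sum_jU_j\mathbf y_j=O_*(1)$. Hence $\theta$ and $\theta_{-j}$ are $O_*(1)$. Lemma A.1, (8), (9) and (11) give $\|\bar\theta\|,\|\Omega\|_*\le C$. So we may assume that $N$ is large.

**Step 1: deleting a unit.** Let $\widehat G_j=G_j(Q_{-j})$ and $e_j=\mathbf y_j-V_j^\top\theta_{-j}$. Both are $O_*(1)$. The Woodbury identity gives

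$$QU_j=Q_{-j}U_j\widehat G_j,\qquad Q-Q_{-j}=-Q_{-j}U_j\widehat G_jV_j^\top Q_{-j},\qquad \Delta_j:=\theta-\theta_{-j}=Q_{-j}U_j\widehat G_je_j.$$

Thus $\mathbf y_j-V_j^\top\theta=\widehat G_je_j$, and (2) becomes

$$\Lambda\theta=\sum_jU_j\widehat G_je_j.\tag{12}$$

For $v,v'=O_*(1)$ independent of unit $j$, (8) yields

$$v^\top(Q-Q_{-j})v'=O_*(N^{-1}),\qquad v^\top\Delta_j=O_*(N^{-1}),\qquad \Delta_j=O_*(N^{-1/2}).\tag{13}$$

**Step 2: the resolvent.** The matrix $P=\mathbb EQ$ is admissible and $O_*(1)$. By (10) and (13), for deterministic unit $v,v'$,

$$v^\top(Q_{-j}-P)v'=O_*(N^{-1/2}).\tag{14}$$

Since $Q_{-j}$ is independent of unit $j$, we may apply (14) conditionally to the columns of $V_j$ and $U_j$, whatever their joint law. As $\|U_j\|\|V_j\|=O_*(1)$, this gives

$$\widehat G_j-G_j(P)=-\widehat G_jV_j^\top(Q_{-j}-P)U_jG_j(P)=O_*(N^{-1/2}).\tag{15}$$

Test the identity $I=Q\Lambda+\sum_jQ_{-j}U_j\widehat G_jV_j^\top$ against $v,v'$ and take expectations. Replacing $\widehat G_j$ by $G_j(P)$ costs $O_*(N^{-3/2})$ per summand. The summand then factors as $v^\top(\mathbb EQ_{-j})(\mathbb EJ_j(P))v'$.

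Both $\mathbb EQ_{-j}-P$ and $\mathbb EJ_j(P)$ are $O_*(N^{-1})$. Hence $PF(P)-I=O_*(N^{-1/2})$, and Lemma A.1(ii) gives $P-\Pi=O_*(N^{-1/2})$. Therefore (14) and (15) also hold with $\Pi$ in place of $P$.

**Step 3: the mean.** Test (12) against a unit vector, replace $\widehat G_j$ by $G_j$, and take expectations. By (13), $\mathbb E\theta_{-j}-\mathbb E\theta=O_*(N^{-1})$. We obtain

$$F(\Pi)\,\mathbb E\theta=\sum_j\mathbb E[U_jG_j\mathbf y_j]+O_*(N^{-1/2}).$$

With $\delta=\theta-\bar\theta$ and $\delta_j=\theta_{-j}-\bar\theta$, it follows that

$$\mathbb E\delta=O_*(N^{-1/2}),\qquad \mathbb E\delta_j=O_*(N^{-1/2}).\tag{16}$$

**Step 4: the covariance.** Let $\|A\|\le1$. Multiply (12) by $\delta^\top A\Pi$, write $\delta=\delta_j+\Delta_j$ in the $j$th summand, and use (16) on the left:

$$\mathbb E[\delta^\top A\Pi\Lambda\delta]=\sum_j\mathbb E[\delta_j^\top A\Pi U_j\widehat G_je_j]+\sum_j\mathbb E[\Delta_j^\top A\Pi U_j\widehat G_je_j]+O_*(N^{-1/2}).$$

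Each replacement below costs $O_*(N^{-3/2})$ per summand.

In the first sum, replace $\widehat G_j$ by $G_j$ and write $e_j=r_j-V_j^\top\delta_j$. The term with $r_j$ is negligible, by independence and (16). The other term is $-\mathbb E[\delta_j^\top A\Pi(\mathbb EJ_j(\Pi))\delta_j]$. Its middle matrix has norm at most $C/N$, so (13) lets us replace $\delta_j$ by $\delta$. The first sum thus becomes

$$-\mathbb E[\delta^\top A\Pi(\Pi^{-1}-\Lambda)\delta].$$

The summand of the second sum is the expectation of $e_j^\top\widehat G_j^\top(U_j^\top Q_{-j}^\top A\Pi U_j)\widehat G_je_j$. By (14), used conditionally, and (15), we may replace this by $e_j^\top W_j^\top AW_je_j$. Expand $e_j=r_j-V_j^\top\delta_j$ again. The cross terms are negligible by (16). Also $\|\mathbb E[V_jW_j^\top AW_jV_j^\top]\|\le C/N$, so $\delta_j$ may again be replaced by $\delta$. The second sum becomes

$$\operatorname{Tr}(A\Omega_0)+\mathbb E[\delta^\top\mathcal T(A)\delta].$$

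Altogether,

$$\mathbb E[\delta^\top(A-\mathcal T(A))\delta]=\operatorname{Tr}(A\Omega_0)+O_*(N^{-1/2}).$$

Subtracting (11) and applying Lemma A.1(iii) gives

$$\|\mathbb E\delta\delta^\top-\Omega\|_*=O_*(N^{-1/2}).\tag{17}$$

**Step 5: the risk.** In whitened coordinates, $\|\Sigma\|\le C$ and $\|\mathbb Exy\|\le C$. By (16) and (17),

$$\mathbb E\mathbf R(\theta_K)=\mathbf R(\bar\theta_K)+\operatorname{Tr}(\Sigma\Omega_{KK})+O_*(N^{-1/2}).$$

Expand the quadratic $\mathbf R$ at $(\theta_{-j})_K$. Its gradient there is $O_*(1)$ and independent of unit $j$. So (13) gives $\mathbf R(\theta_K)-\mathbf R((\theta_{-j})_K)=O_*(N^{-1})$. By (10), $\mathbf R(\theta_K)-\mathbb E\mathbf R(\theta_K)=O_*(N^{-1/2})$. ∎

### A.3. Proof of Theorem 3.3

We have $g_i\ge c$ and $u_i\le g_iN_i^{-1}\operatorname{Tr}\Sigma_i\Pi_i=1-g_i$. Since $n\le\min(N_1,N_2)$, Cauchy–Schwarz gives

$$0\le u_0=\omega\operatorname{Tr}(\Sigma_2\Pi_2\,\Xi\,\Sigma_1\Pi_1\Xi^\top)\le\sqrt{u_1u_2}\le1-c .$$

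So (4)–(5) have a unique solution.

As functions of $\xi$, $\mu_1$ and $a_1$ are constant, $b,\nu_2,h,\mu_0,a_0$ are affine, and $\mu_2,a_2$ are quadratic. Thus $\widehat{\mathbf{ER}}$, like $\mathbf{ER}$, has degree at most two. By interpolation it suffices to treat $\xi\in\{-1,0,1\}$. Then $\kappa$, $h$ and the $\mu_i$ are bounded, and $a_i=O(N^{-1})$.

Assumption 2.1 holds with common features. Each $H_k$ is bounded above and below, so the results of Section A.1 apply in the original coordinates.

**The fixed point.** Write $x_1,x_2$ for the covariates of unit $j$, and take

$$P=\begin{pmatrix}\Pi_1&0\\ \xi(\Pi_1-\lambda_2D)&\Pi_2\end{pmatrix},\qquad \bar G_j=\begin{pmatrix}g_1&0\\ s_jh&g_2\end{pmatrix}.$$

Then

$$V_j^\top P=\begin{pmatrix}x_1^\top\Pi_1&0\\-\xi\lambda_2x_2^\top D&x_2^\top\Pi_2\end{pmatrix}.\tag{18}$$

The definitions give $\operatorname{Tr}(D\Sigma_{12})=\chi$. By Assumption 3.2(c),

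$$U_jG_j(P)=U_j\big(\bar G_j+O_*(N^{-1/2})\big).$$

This also holds for unpaired units, where one column of $U_j$ vanishes. Since $nh/N_2=\xi\lambda_2\kappa$,

$$\Lambda+\sum_j\mathbb E[U_j\bar G_jV_j^\top]=\begin{pmatrix}\Pi_1^{-1}&0\\ \xi(\lambda_2\kappa\Sigma_{21}-g_2\Sigma_2)&\Pi_2^{-1}\end{pmatrix}=P^{-1}.$$

Therefore $\|PF(P)-I\|\le CN^{-1/2}$, and Lemma A.1(ii) gives $\|P-\Pi\|\le CN^{-1/2}$.

**The mean.** It follows that $\bar\theta=\theta^\circ+O(N^{-1/2})$, where $\theta^\circ$ is the unique solution of

$$\Lambda\theta^\circ=\sum_j\mathbb E[U_j\bar G_jr_j^\circ],\qquad r_j^\circ=\mathbf y_j-V_j^\top\theta^\circ .$$

For $\theta^\circ=(\beta_1-\nu_1,\ b-\nu_2)$ we have $r_j^\circ=(x_1^\top\nu_1+\varepsilon^{(1)},\ x_2^\top\nu_2+(1-\xi)\varepsilon^{(2)})$. The equation then reads

$$\lambda_1(\beta_1-\nu_1)=g_1\Sigma_1\nu_1,\qquad \lambda_2(b-\nu_2)=g_2\Sigma_2\nu_2+\xi\lambda_2\kappa\Sigma_{21}\nu_1 .$$

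Both identities hold by the definitions of $\nu_1$ and $\nu_2$.

**The covariance.** Put

$$\Gamma=\begin{pmatrix}a_1\Sigma_1&a_0\Sigma_{12}\\a_0\Sigma_{21}&a_2\Sigma_2\end{pmatrix},\qquad \Omega^\circ=P\Gamma P^\top,\qquad \mathsf M_j=\begin{pmatrix}\mu_1&s_j\mu_0\\s_j\mu_0&\mu_2\end{pmatrix}.$$

In $\mathsf M_j$, set the row and column of an absent observation to zero.

The matrix $r_jr_j^\top+V_j^\top\Omega^\circ V_j$ is $O_*(1)$. By (5) and (18), its mean is $\mathsf M_j+O(N^{-1/2})$. For $\|A\|\le1$, Assumption 3.2(c) gives

$$W_j^\top AW_j=\bar G_j^\top\,\mathbb E[U_j^\top P^\top APU_j]\,\bar G_j+O_*(N^{-3/2}).$$

Finally, (4) gives $\sum_j\mathbb E[U_j\bar G_j\mathsf M_j\bar G_j^\top U_j^\top]=\Gamma$. These three facts yield

$$\operatorname{Tr}(A\Omega_0)+\operatorname{Tr}(\mathcal T(A)\Omega^\circ)=\operatorname{Tr}(A\Omega^\circ)+O(N^{-1/2}).$$

By (11) and Lemma A.1(iii), $\|\Omega-\Omega^\circ\|_*\le CN^{-1/2}$. Since $\operatorname{Tr}(\Sigma_2\Omega^\circ_{22})=\Psi(\xi(\Pi_1-\lambda_2D))$, Theorem 3.1 finishes the proof. ∎

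### A.4. Proofs of Corollary 3.4, Proposition 3.5 and Corollary 3.6

**Corollary 3.4.** Choose orthogonal $O_1,O_2$ such that $O_2^\top TO_1$ is rectangular diagonal, with entries $s_j\in[0,1]$. Replacing $(X_i,y_i)$ by $(X_iO_i,O_i^\top y_i)$ changes neither estimator. The rotated Gaussian observations form independent units satisfying Assumption 3.2, and $\sum_js_j^2=\|T\|_{\mathsf F}^2$. ∎

**Proposition 3.5.** Condition on everything except the target noise vector $\varepsilon$. Then $\mathbf{ER}(\xi)$ is $(1-\xi)^2\varepsilon^\top B\varepsilon$ plus an affine function of $\varepsilon$, where $B=X_2^\top(X_2X_2^\top+N_2\lambda_2I)^{-2}X_2$. Hence

$$\operatorname{Var}\mathbf{ER}(\xi)\ge2(1-\xi)^4\sigma^4\,\mathbb E\|B\|_{\mathsf F}^2\ge2(1-\xi)^4\sigma^4(\mathbb E\operatorname{Tr}B)^2/N_2 .$$

Theorem 3.3 with $\xi=0$ and $\beta_2=0$ gives $\mathbb E\operatorname{Tr}B=u_2/(1-u_2)+O(N^{-1/2})$. Since $\Sigma_2=I$ and $M\sim N_2$, we have $u_2\ge c$. ∎

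**Corollary 3.6.** In the isotropic setting,

$$g_i=1-Mp_i/N_i,\qquad u_2=\gamma p_2^2,\qquad \kappa=t\rho\zeta,\qquad D=\zeta\Pi_2\Pi_1 .$$

Evaluate everything at $\xi=0$, with a dot denoting the derivative in $\xi$. Then

$$\nu_2=q_2\beta_2,\quad \dot b=p_1\beta_1-\beta_2,\quad \dot\nu_2=q_2\big(\dot b-(\zeta-1)q_1\beta_1\big),\quad \mu_0=\zeta(\sigma_{12}+\rho q_1q_2\beta_1^\top\beta_2).$$

For $\psi=a_2\operatorname{Tr}\Pi_2^2$, equations (4)–(5) give

$$\dot\psi=u_2\dot\mu_2+2\gamma p_2q_2\kappa\mu_0,\qquad \dot\mu_2=2\nu_2^\top\dot\nu_2-2\sigma^2-2q_2\kappa\mu_0+\dot\psi .$$

Consequently,

$$\begin{aligned}\tfrac12\widehat{\mathbf{ER}}{}'(0)&=-\nu_2^\top(\dot b-\dot\nu_2)+t\rho(1-q_2\zeta)\mu_0+\tfrac12\dot\psi\\&=-\nu_2^\top\dot b+\frac{\nu_2^\top\dot\nu_2-u_2\sigma^2}{1-u_2}+\frac{\mathsf A\rho\mu_0}{\zeta}.\end{aligned}$$

Substitute the values above and use $1-u_2-q_2=p_2g_2$ and $q_2g_2=\lambda_2p_2$. This gives (6).

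Since $Mp_i/N_i<1$ and $n\le\min(N_1,N_2)$, we have $t<\min(p_1,p_2)$. So $q_i\zeta<1$ for $i=1,2$. Together with $g_2<1-u_2$ and $\zeta\ge1$, this proves the signs of $\mathsf A$ and $\mathsf B$. ∎

### A.5. Proofs of Lemma 2.2 and Lemma A.1

**Step 1: diagonal blocks.** For admissible $P$, the diagonal blocks of $G_j(P)$ and $J_j(P)$ are

$$G_{jk}=(I+X_{jk}^\top P_kX_{jk}/N_k)^{-1},\qquad J_{jk}=X_{jk}G_{jk}X_{jk}^\top/N_k .$$

For $m=1,2$, let $F_k^{[m]}=\Lambda_k+N_k^{-1}\sum_j\mathbb E[X_{jk}G_{jk}^mX_{jk}^\top]$. Then $F_k^{[1]}$ is the $k$th diagonal block of $F(P)$. We claim that, uniformly in $P$,

$$c_0I\preceq F_k^{[2]}\preceq F_k^{[1]}\preceq I.\tag{19}$$

Only the first inequality needs proof. Put $z_j=1+\|\Lambda_k^{-1/2}X_{jk}\|^2/N_k$. It has bounded moments, and $G_{jk}^2\succeq z_j^{-2}I$. For unit $v$, let

$$a=N_k^{-1}\sum_j\mathbb E\|X_{jk}^\top v\|^2=1-v^\top\Lambda_kv .$$

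By (7), $N_k^{-1}\sum_j\mathbb E[z_j^2\|X_{jk}^\top v\|^2]\le C$. Cauchy–Schwarz then gives $v^\top F_k^{[2]}v\ge1-a+a^2/C\ge c_0$, proving (19).

The map $P_k\mapsto(F_k^{[1]})^{-1}$ is continuous, increasing in the semidefinite order, and bounded by $\Lambda_k^{-1}$. Its iterates from zero converge to a fixed point $\Pi_k$. By (19), $I\preceq\Pi_k\preceq c_0^{-1}I$.

**Step 2: a contraction for every coupling.** Suppose $\|P_kF_k^{[1]}-I\|\le c_0/2$. Then $P_k$ and $P_k^{-1}$ are bounded, by (19).

Put $E_j=P_k^{1/2}J_{jk}P_k^{1/2}$. Since $J_{jk}P_kJ_{jk}=X_{jk}(G_{jk}-G_{jk}^2)X_{jk}^\top/N_k$,

$$\sum_j\mathbb EE_j^2=P_k^{1/2}(F_k^{[1]}-F_k^{[2]})P_k^{1/2}\preceq(1-c_0)P_k^{1/2}F_k^{[1]}P_k^{1/2}\preceq(1-c_0/2)I.$$

The last inequality uses that $P_k^{1/2}F_k^{[1]}P_k^{1/2}$ is similar to $P_kF_k^{[1]}$.

Let $P'_l,J'_{jl},E'_j$ be such data for any learner $l$. Whatever the joint law of $(E_j,E_j')$, Cauchy–Schwarz gives

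$$\Big\|\sum_j\mathbb E[E_jYE_j']\Big\|\le\Big\|\sum_j\mathbb EE_j^2\Big\|^{1/2}\,\|Y\|\,\Big\|\sum_j\mathbb EE_j'^2\Big\|^{1/2}\le(1-c_0/2)\|Y\|.$$

The substitutions $Z=P_k^{\pm1/2}YP_l'^{\pm1/2}$ conjugate this contraction to the maps

$$Z\mapsto\sum_j\mathbb E[P_kJ_{jk}ZJ'_{jl}P'_l],\qquad Z\mapsto\sum_j\mathbb E[J_{jk}P_kZP'_lJ'_{jl}].\tag{20}$$

So the identity minus either map has a bounded inverse.

**Step 3: existence.** For admissible $P,P'$, the resolvent identity gives

$$F(P')-F(P)=\sum_j\mathbb E[J_j(P)(P-P')J_j(P')].\tag{21}$$

Suppose $P'$ is bounded and admissible, has diagonal blocks $\Pi_k$, and $P'F(P')-I$ vanishes on the blocks with $k-l<m$. This holds for $m=1$ and $P'=\operatorname{diag}(\Pi_k)$. By (8) and (9), $F(P')$ is bounded.

Let $P=P'+Z$, with $Z$ supported on the blocks with $k-l=m$. By (21), $PF(P)-P'F(P')$ vanishes for $k-l<m$. For $k-l=m$, its block is

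$$\Big(Z_{kl}-\sum_j\mathbb E[\Pi_kJ_{jk}Z_{kl}J_{jl}\Pi_l]\Big)\Pi_l^{-1}.$$

By Step 2, a bounded $Z$ makes $PF(P)-I$ vanish on these blocks too. After $K-1$ rounds we have a bounded solution $\Pi$, which proves (i).

**Step 4: stability.** For $P$ as in (ii), identity (21) gives

$$(\mathrm{Id}-\mathcal L)(P-\Pi)=(PF(P)-I)\Pi,\qquad \mathcal L(Z)=\sum_j\mathbb E[PJ_j(P)ZJ_j(\Pi)\Pi].$$

For unit $v,v'$,

$$|v^\top\mathcal L(Z)v'|\le\|Z\|\sum_j\mathbb E\big[\|U_j^\top P^\top v\|\,\|G_j(P)\|\,\|V_j\|\,\|U_j\|\,\|G_j\|\,\|V_j^\top\Pi v'\|\big].$$

So $\|\mathcal L\|\le C(1+\|P\|)^K$, by (8) and (9).

On block lower triangular matrices, write $\mathcal L=\mathcal L^0+\mathcal L^1$, where $\mathcal L^0$ acts on each block by the first map in (20). The $(k,l)$ block of $\mathcal L^1(Z)$ involves only blocks $Z_{ab}$ with $a-b<k-l$. Hence $\big((\mathrm{Id}-\mathcal L^0)^{-1}\mathcal L^1\big)^K=0$.

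A finite Neumann series now gives $\|(\mathrm{Id}-\mathcal L)^{-1}\|\le C(1+\|P\|)^C$. This proves (ii), and the case $\eta=0$ gives uniqueness of $\Pi$.

Likewise, $\mathcal T(A)=\sum_j\mathbb E[(\Pi J_j(\Pi))^\top A\,\Pi J_j(\Pi)]$ has bounded norm, by (8) and (9). It acts on each block by the second map in (20), plus terms that involve only $A_{ab}$ with $a+b>k+l$. The same argument, with at most $2K$ terms in the series, proves (iii). By (11), equation (3) then has a unique solution. ∎

### A.6. Proof of Lemma A.2

**Diagonal blocks.** Let $S_k=N_k^{-1}\sum_jX_{jk}X_{jk}^\top$. We use the method of Koltchinskii & Mendelson (2015). On the set $\mathcal V=\{v:\|v\|=1,\ v^\top\Lambda_kv\le\eta\}$, define

$$\Phi(v)=N_k^{-1}\sum_w\min\{(v^\top w)^2,L^2\},$$

where $w$ runs over the columns of $X_{1k},\dots,X_{Nk}$. The fourth-moment bound in (7) gives $\mathbb E\Phi(v)\ge1-\eta-C/L^2$.

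Apply symmetrization and the contraction principle to each of the $d$ column positions. With independent signs $\varsigma_j$, and $w_{ji}$ the $i$th column of $X_{jk}$,

$$\mathbb E\sup_{\mathcal V}|\Phi-\mathbb E\Phi|\le\frac{CL\sqrt\eta}N\sum_{i\le d}\mathbb E\Big\|\sum_j\varsigma_j\Lambda_k^{-1/2}w_{ji}\Big\|\le CL\sqrt\eta .$$

Choose $L$ large and then $\eta$ small. Each unit contributes at most $CL^2/N$ to $\Phi$. By the bounded differences inequality, $\inf_{\mathcal V}\Phi\ge1/2$ with probability at least $1-e^{-cN}$.

On this event, for large $N$, $\Lambda_k+S_k\succeq\min(\eta,1/4)I$, even after one unit is deleted. Off the event, or for bounded $N$, use $\Lambda_k\succeq cN^{-1}I$. So $(\Lambda_k+S_k)^{-1}$ is bounded in every $L^p$, with or without unit $j$.

**Off-diagonal blocks.** Write $Q^{-1}=B_0-B_1$, where $B_0=\operatorname{diag}(\Lambda_k+S_k)$ and $B_1$ is strictly block lower triangular. Then

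$$Q=\sum_{m=0}^{K-1}(B_0^{-1}B_1)^mB_0^{-1},$$

so it suffices to show $B_0^{-1}B_1=O_*(1)$.

With common features, the $(k,l)$ block of $B_0^{-1}B_1$ is

$$\xi_{kl}\big(I-(\Lambda_k+S_k)^{-1}\Lambda_k\big)H_k^{1/2}H_l^{-1/2}.$$

Assumption 2.1(c) gives $H_k\preceq CH_l$, so this block is bounded in every $L^p$.

For general features, by Cauchy–Schwarz it is enough to bound $S=N^{-1}\sum_jw_jw_j^\top$ for independent columns $w_j$ satisfying (7). We follow Rudelson (1999). For even $q$ and deterministic symmetric $A_j$, the noncommutative Khintchine inequality (Lust-Piquard, 1986) states that

$$\mathbb E\operatorname{Tr}\Big(\sum_j\varsigma_jA_j\Big)^q\le C_q\operatorname{Tr}\Big(\sum_jA_j^2\Big)^{q/2}.$$

Take $A_j=w_jw_j^\top/N$. The matrix $\sum_jA_j^2$ has rank at most $N$ and norm at most $\|S\|\max_j\|w_j\|^2/N$. Symmetrization and Cauchy–Schwarz therefore give

$$\mathbb E\|S-\mathbb ES\|^q\le C_qN^{3/2}(\mathbb E\|S\|^q)^{1/2}.$$

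Since $\|\mathbb ES\|\le C$, we get $\mathbb E\|S\|^q\le C_qN^3$. As $q$ is arbitrary, $\|S\|_{L^p}\le CN^\epsilon$ for all $p$ and $\epsilon>0$.

Both arguments apply unchanged with unit $j$ deleted. ∎
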